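# Simplicial depth does not determine the distribution: counterexamples on the plane and the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two different compactly supported distributions on the plane whose simplicial depths agree at every point. They are mirror images of each other. Each consists of the same two atoms and a density with any prescribed finite number of continuous derivatives. The construction also applies to the probability of being covered by the convex hull of $n$ observations, for each fixed $n\ge3$. Hence, for every $d\ge2$, simplicial depth does not characterize distributions on $\mathbb R^d$, and angular simplicial depth does not characterize distributions on an open hemisphere of $S_d$. For $d\ge3$ the examples have two-dimensional support.

*Key words and phrases.* Simplicial depth, angular simplicial depth, characterization of distributions, random convex hull, bifurcation.

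## 1. Introduction.

This article asks whether a distribution can be recovered from its simplicial depth. For i.i.d. observations from $P$, put
$$\mathrm{CD}_n(x;P)=\Pr\{x\in\operatorname{conv}(X_1,\dots,X_n)\}.$$
The simplicial depth (SD) of Liu (1990) on $\mathbb R^d$ is $\mathrm{CD}_{d+1}$. The angular simplicial depth (ASD) of Liu and Singh (1992) on the sphere $S_d$ is obtained by replacing the convex hull by the closed positive hull.

On the line, a continuous distribution function $F$ is recovered from its depth $2F(1-F)$. For continuous densities, Liu and Singh (1992) showed that ASD recognizes antipodal symmetry on the circle and on $S_2$. Laketa and Nagy (2023) showed that, under mild conditions, data sets and atomic measures can be reconstructed from SD. For Tukey's depth, Struyf and Rousseeuw (1999) proved characterization of empirical distributions, and Nagy (2021) disproved the general conjecture by means of $\alpha$-symmetric laws. His argument relies on Tukey's depth being an infimum over projections. SD is an average, and we know of no published answer to the general question for it. The answer is negative, already in the plane.

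**THEOREM 1.1.** *Let $n\ge3$ and $r\ge0$ be integers. There is a compactly supported distribution $P$ on $\mathbb R^2$, consisting of equal atoms at $(0,\pm1)$ and a $C^r$ density, whose mirror image $P'$ in the horizontal axis satisfies*
$$P'\ne P,\qquad \mathrm{CD}_n(x;P')=\mathrm{CD}_n(x;P)\quad\text{for every }x\in\mathbb R^2.$$

Taking $n=d+1$, embedding the plane in $\mathbb R^d$ and projecting centrally gives the following.

**COROLLARY 1.1.** *For every $d\ge2$ there are two different distributions on $\mathbb R^d$ with the same SD everywhere, and two different distributions on an open hemisphere of $S_d$ with the same ASD everywhere. They are carried by a plane and by a great 2-sphere, respectively.*

The common depth is itself mirror symmetric, so every point has the same population center-outward rank under $P$ as under $P'$. The population version of the rank classification rule of Liu and Singh, based on simplicial depth, therefore produces a tie at every point.

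The pair is found by bifurcation from a symmetric distribution. Section 2 fixes notation, and the proof has four parts.

1. *Two atoms on the equator* (Section 3). We regard the plane as a hemisphere and put two atoms on its boundary. The linearized depth then becomes a Fredholm operator on a rectangle, and it suffices to make an eigenvalue cross zero.
2. *Thin clusters* (Section 4). Adding a little mass along a halving line reduces this operator to an explicit model.
3. *A spectral problem* (Section 5). The model is governed by a Schrödinger operator with complex potential. We find a cluster for which it has a negative eigenvalue.
4. *The crossing* (Section 6). A further small modification turns that eigenvalue into a crossing.

Section 7 contains concluding remarks.

## 2. Definitions and notation.

*The setting.* Write $x=(t,y)$ and
$$J=[-4,4],\quad \Sigma=J\times\mathbb R,\quad U=J\times[-1,1],\quad U_0=[-3,3]\times[-\tfrac12,\tfrac12].$$
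"Even" and "odd" refer to $y\mapsto-y$. A *cluster* is a nonnegative even function in $C_c^\infty((-3,3)\times\mathbb R)$. We write $H^j_U$ for the functions in the Sobolev space $H^j(\mathbb R^2)$ that are supported in $U$.

Identify $x$ with the ray through $(t,y,1)$. The rays through $(1,\pm1,0)$ are points at infinity $a_\pm$, and convex hulls involving them are defined by positive hulls in $\mathbb R^3$. For finite signed measures let
$$T(\alpha_1,\dots,\alpha_n)(x)=(\alpha_1\otimes\dots\otimes\alpha_n)\{x\in\operatorname{conv}(x_1,\dots,x_n)\}.$$
With $\Box=\partial_t^2-\partial_y^2$, define
$$\mu_f=\tfrac12\delta_{a_+}+\tfrac12\delta_{a_-}+f\,dx,\qquad A_f\psi=T(\mu_f,\dots,\mu_f,\Box\psi).$$

*Symbols.* Write $\xi=|\xi|(-\sin\vartheta,\cos\vartheta)$ and
$$\mathrm{Op}(\sigma)\psi(x)=(2\pi)^{-2}\int e^{ix\cdot\xi}\sigma(x,\vartheta)\hat\psi(\xi)\,d\xi.$$
A function $b(x,\tau)$ of the slope $\tau=\tan\vartheta$ stands for the symbol equal to $b$ when $\xi_y>0$ and to $\bar b$ when $\xi_y<0$. The following bound uses the expansion method of Calderón and Zygmund (1955).

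**LEMMA 2.1.** *On $L^2$,*
$$\|\mathrm{Op}(\sigma)\|\le C\sup_x\|\sigma(x,\cdot)\|_{H^{3/4}(S_1)},\qquad \|\mathrm{Op}(b)\|\le C\sup_x\|b(x,\cdot)\|_{H^1(\mathbb R)}.$$

**PROOF.** Expand $\sigma$ in a Fourier series in $\vartheta$. By Cauchy–Schwarz,
$$|\mathrm{Op}(\sigma)\psi(x)|^2\le C\|\sigma(x,\cdot)\|_{H^{3/4}}^2\sum_j(1+|j|)^{-3/2}|\mathrm{Op}(e^{ij\vartheta})\psi(x)|^2.$$
Integrate in $x$, noting that each $\mathrm{Op}(e^{ij\vartheta})$ is unitary. For $b$, use the Fourier integral in $\tau$. □

Thus symbols that are continuous in $x$ in these norms, on a compact set or vanishing at infinity, can be approximated in operator norm by finite sums of *elementary* symbols $\alpha(x)c(\vartheta)$.

*Crossing.* We use a bordered system, or Grushin problem [see Sjöstrand and Zworski (2007)].

**DEFINITION.** A norm-continuous family $\mathcal L_\theta$, $\theta_-\le\theta\le\theta_+$, of operators on a real Hilbert space *crosses* if there are vectors $e,e^*$ and $\varepsilon>0$ such that:

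(a) $\|\mathcal L_\theta\psi-ce^*\|+|\langle\psi,e\rangle|\ge\varepsilon(\|\psi\|+|c|)$ for all $\theta$, $\psi$ and real $c$;

(b) if $\langle\psi,e\rangle=1$ and $\|\mathcal L_{\theta_\pm}\psi-ce^*\|\le\varepsilon$, then $\mp c>0$.

By (a), the pairs $(\psi,c)$ in (b) are bounded. So crossing survives perturbations of $\mathcal L_\theta,e,e^*$ below a threshold depending only on $\varepsilon$ and their norms. It also survives left multiplication by a fixed invertible operator, and restriction to an invariant subspace containing $e$ and $e^*$.

## 3. Properties of the depth with two atoms on the equator.

In this section each $\alpha_j$ is $\delta_{a_+}$, $\delta_{a_-}$ or a function supported in $U$.

**LEMMA 3.1.** *If $\psi\in C^2(\mathbb R^2)$ is supported in $U$, so is $T(\alpha_1,\dots,\alpha_{n-1},\Box\psi)$.*

**PROOF.** Fix $x\notin U$ and $x_1,\dots,x_{n-1}$. The points $x_n$ for which the hull contains $x$ form either the whole plane or a cone, bounded by rays from $x$ that point away from some of the $x_j$. A ray pointing away from a point of $U$ misses $U$. So, within $U$, the indicator of this set is constant on each of the four open quadrants cut out by the lines of slope $\pm1$ through $x$. The integral of $\Box\psi$ over such a quadrant is $\pm2\psi(x)=0$. □

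*The symbol.* As in Jewell and Romano (1982), we pass to the directions seen from $x$. Let $\mathsf g_j(d\phi)$ be the distribution of directions under $\alpha_j$. Let $R_j(\phi)$ and $L_j(\phi)$ be its masses on $(\phi-\pi,\phi)$ and $(\phi,\phi+\pi)$.

The kernel of $T(\alpha_1,\dots,\alpha_{n-1},\cdot)$ at $x$ depends only on the direction of $x-x_n$. Up to a constant, it is a mixture of indicators of arcs $[\phi',\phi]$ spanned by the directions of $x_1,\dots,x_{n-1}$. The cone over one such arc has Fourier transform $|\xi|^{-2}\mathcal H(\delta_\phi-\delta_{\phi'})$ on $\xi\neq0$, where
$$\mathcal Hp(\vartheta)=\int\frac{\cos(\phi-\vartheta)}{\sin(\phi-\vartheta)-i0}\,p(d\phi).$$
Averaging over the endpoints, the kernel has transform $|\xi|^{-2}\mathcal Hp$ with
$$p=\sum_j\Big(\prod_{i\ne j}R_i-\prod_{i\ne j}L_i\Big)\mathsf g_j,\tag{3.1}$$
where repetitions of an atom are first deleted. We always apply the kernel to second derivatives, so by homogeneity no term at $\xi=0$ occurs. The operator $\mathcal H$ is bounded on every $H^j(S_1)$, and
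$$\cos2\vartheta\;\mathcal Hp=\mathcal H(p\cos2\phi)+\int(\sin2\phi+\sin2\vartheta)\,p(d\phi).\tag{3.2}$$

Take $\alpha_j=\mu_f$ with $f$ smooth. Then $p$ has density $(n-1)(R^{n-2}-L^{n-2})\mathsf g$, and point masses
$$(R+\tfrac12)^{n-1}-R^{n-1}-(L+\tfrac12)^{n-1}+L^{n-1}\tag{3.3}$$
at $\pm\pi/4$. All its point masses and jumps lie at zeros of $\cos2\phi$. By (3.2), $A_f=\mathrm{Op}(\sigma_f)$, where $\sigma_f=\cos2\vartheta\,\mathcal Hp$ is smooth in $x$ with values in $H^1(S_1)$. In particular $A_0=\gamma_nI$, with $\gamma_n=2(1-2^{2-n})$.

Fix an even $\omega\in C^\infty(\mathbb R^2)$ that is positive in the interior of $U$ and zero elsewhere. Call $f=f_1+\eta\omega$ *admissible* if $0<\eta<\varepsilon_0$ and $f_1$ is a cluster supported in $U_0$ with mass less than $\varepsilon_0$.

**PROPOSITION 3.1.** *If $\varepsilon_0$ is small and $f$ is admissible, then $A_f$ is Fredholm of index zero on each $H^j_U$, $j=0,1,\dots$, and on its odd subspace. Moreover, $A_{sf}$ is invertible on $L^2(U)$ for all but finitely many $s\in[0,1]$.*

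**PROOF.** We first show that $\sigma_f(x,\vartheta)\ne0$ for $x\in U$. If $\cos2\vartheta=0$, then $\sigma_f$ is $\pm2$ times (3.3). This is nonzero, because $\int f<1/2$ forces $R\ne L$.

Otherwise,
$$\operatorname{Im}\mathcal Hp=\pi(n-1)(R^{n-2}-L^{n-2})\,[\mathsf g(\vartheta)+\mathsf g(\vartheta+\pi)].$$
This vanishes only if the line through $x$ with direction $\vartheta$ halves the mass or misses the interior of $U$.

In the first case put $\Phi=R^{n-1}+L^{n-1}$. Then $d\Phi=p+p(\cdot+\pi)$, and $\Phi$ is nonconstant and minimal at $\vartheta$. Integration by parts gives
$$\mathcal Hp(\vartheta)=\int_\vartheta^{\vartheta+\pi}\frac{\Phi(\phi)-\Phi(\vartheta)}{\sin^2(\phi-\vartheta)}\,d\phi>0.\tag{3.4}$$
In the second case, all lines through $x$ within a fixed angle of this line miss $U_0$. Hence (3.2) gives $\sigma_f=\gamma_n+O(\varepsilon_0)\ne0$.

Multipliers $c(\vartheta)$ with $c$ continuous commute with compactly supported continuous functions modulo compact operators. By Lemmas 2.1 and 3.1, $\mathrm{Op}(1/\sigma_f)$ is therefore a left inverse of $A_f$ on $L^2(U)$ modulo compact operators. The commutator of $A_f$ with a derivative of order $j$ maps $H_U^{j-1}$ to $L^2$. So $A_f$ has finite-dimensional kernel and closed range on $H^j_U$.

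The same holds along the path $A_{sf}$, which starts at $\gamma_nI$ and commutes with the reflection. Thus both indices vanish. The path is polynomial in $s$, so the analytic Fredholm theorem gives the last claim. □

*From a crossing to two distributions.* The next argument is a Lyapunov–Schmidt reduction, modified to keep the densities nonnegative.

**PROPOSITION 3.2.** *Let $f_\theta$ be admissible and continuous in $\theta$ in the $C^\infty$ topology, and suppose that $A_{f_\theta}$ crosses on $L^2_{\rm odd}(U)$. Then there are distinct nonnegative $C^r$ functions $f^\pm$, supported in $U$ and mirror images of each other, with*
$$T(\mu_{f^+},\dots,\mu_{f^+})=T(\mu_{f^-},\dots,\mu_{f^-})\quad\text{on }\mathbb R^2.$$

**PROOF.** Let $s=\max(r+2,12)$. Let $Z$ consist of the $w\in H^s_U$ with
$$\|w\|_Z^2=\int(1+|\xi|^2)^s|\cos2\vartheta|^{-1/2}|\hat w|^2\,d\xi<\infty.$$
Then $\Box:H_U^{s+2}\to Z$ is bounded.

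*Step 1. $T(\alpha_1,\dots,\alpha_{n-1},\Box\psi)$ is a bounded multilinear map into $H_U^{s+2}$, when $\psi\in H_U^{s+2}$ and each $\alpha_j$ is an atom or lies in $Z$.*

By mollification it suffices to prove the estimate for smooth functions on a slightly larger rectangle. Translations fix $a_\pm$, so derivatives of $T$ fall on the functions according to Leibniz's rule. Consider a term with at most $s+2$ derivatives.

If each $\alpha_j$ receives at most $s-5$ of them, all the resulting functions are bounded in $C^3$. Then (3.2) and Lemma 2.1 bound the term.

Otherwise move the function with the most derivatives to the last slot. The other functions receive at most six derivatives and are bounded in $C^3$. One of them has the form $\Box\psi'$, and so has zero mass on every half-plane with boundary slope $\pm1$. Hence (3.1) has no point masses. On each of four arcs it agrees with a periodic $C^3$ function, whose Fourier coefficients are $O(|j|^{-3})$ uniformly in $x$. Since
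$$|\mathcal H(1_{\rm arc}e^{ij\phi})|\le C(1+|j|)\,|\cos2\vartheta|^{-1/4},$$
the $Z$ norm of the last function bounds the term. Lemma 3.1 gives the support.

*Step 2. There is a Lipschitz map $\mathcal W:H_U^s\to Z$ with $\mathcal W\varphi\ge|\varphi|$, which takes odd functions to even ones.*

Take a symmetric Whitney decomposition of the interior of $U$ into dyadic squares $Q$ of side $l_Q$, with the usual bump functions $\chi_Q\ge1_Q$. Put $\mathcal W\varphi=\sum_Q(\sup_Q|\varphi|)\chi_Q$. The Sobolev and Hardy inequalities give
$$\sum_Ql_Q^{2-2s}\sup_Q|\varphi|^2\le C\|\varphi\|_{H^s}^2.$$
It remains to prove $\|\sum c_Q\chi_Q\|_Z^2\le C\sum l_Q^{2-2s}c_Q^2$.

Let $w_j$ and $\epsilon_j^2$ be the parts of these two sums with $l_Q=2^{-j}$. A line of slope $\pm1$ meets the support of $w_j$ in length $O(2^{-j})$. On each such line, the fractional integration and Hölder inequalities give
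$$\big\||\xi|^i|\xi_t\pm\xi_y|^{-1/4}\hat w_j\big\|_2\le C2^{j(i-s-1/4)}\epsilon_j,\qquad i=s,\ s+1.$$
So $w_j$ contributes at most $C2^{-|l-j|/4}\epsilon_j$ to the norm on the annulus $|\xi|\asymp2^l$. Young's inequality sums these contributions. The region $|\xi|\le1$ is controlled by the $L^1$ norm.

*Step 3.* For odd $\psi\in H_U^{s+2}$ and $\epsilon>0$ put
$$f^\pm=f_\theta+\epsilon\,\mathcal W\Box\psi\pm\epsilon\,\Box\psi\ \ge0.$$
The difference of the two depths is $2n\epsilon[A_{f_\theta}\psi+\epsilon\mathcal R(\theta,\epsilon,\psi)]$. By Steps 1 and 2, $\mathcal R$ is continuous, takes odd values in $H_U^{s+2}$, and is bounded and Lipschitz in $\psi$ on bounded sets.

We may take $e,e^*$ smooth and supported in the interior of $U$. The map $(\psi,c)\mapsto(A_{f_\theta}\psi-ce^*,\langle\psi,e\rangle)$ is injective by (a) and has index zero, so it is invertible. For small $\epsilon$, the contraction principle gives a solution of
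$$A_{f_\theta}\psi+\epsilon\mathcal R=ce^*,\qquad\langle\psi,e\rangle=1,$$
continuous in $\theta$. By (b), $c$ changes sign, so it vanishes for some $\theta$. The difference of the depths is continuous, hence identically zero there. Finally $\Box\psi\ne0$, because $\psi\neq0$ has compact support. □

## 4. Thin clusters along a halving line.

For a cluster $f$ and $x\in\Sigma$ define
$$g_\pm(\tau)=\int_0^\infty s\,f(t\pm s,y\pm\tau s)\,ds,\qquad D(\tau)=\int\operatorname{sgn}(\tau-s)(g_+-g_-)(s)\,ds.$$
Thus $g_+$ and $g_-$ are the densities of slopes to the right and left of $x$. The function $D$ is the mass below the line of slope $\tau$ minus the mass above it. Put
$$b_f(x,\tau)=2\int\frac{D(s)g_-(s)}{\tau-s-i0}\,ds-2\int\frac{D(s)g_+(s)}{\tau-s+i0}\,ds,\qquad K_f=\mathrm{Op}(b_f).\tag{4.1}$$
With $\mathsf D=R-L$, the substitution $s=\tan\phi$ shows that $b_f=\cos^2\vartheta\,\mathcal H(2\mathsf D\mathsf g)$. Hence $K_f\psi=-T(f,f,\partial_y^2\psi)$, where $T$ has order three. In particular $K_f$ preserves supports in any convex set containing $\operatorname{supp}f$. As in Section 3,
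$$\operatorname{Im}b_f=2\pi D(g_++g_-),\qquad b_f(\tau)>0\ \text{ if }D(\tau)=0\text{ and }D\not\equiv0.\tag{4.2}$$

Minkowski's inequality gives
$$\|\partial_\tau^jg_\pm\|_2\le\int|s|^{j+1/2}\|\partial_y^jf(t+s,\cdot)\|_2\,ds.\tag{4.3}$$
So $b_f$ and its $x$-derivatives are bounded in $H^1(\mathbb R)$ on $\Sigma$. For large $|y|$, the functions $g_\pm$ and $g_\pm'$ are $O(|y|\tau^{-2})$ and vanish for $|\tau|\le c|y|$. Thus $\|b_f(x,\cdot)\|_{H^1}\to0$ as $|y|\to\infty$.

Write $f^\delta(t,y)=\delta^{-1/2}f(t,y/\delta)$. Dilation in $y$ makes $K_{f^\delta}$ unitarily equivalent to $K_f$. For an admissible $f_*$, the horizontal axis halves $\mu_{f_*}$. By (3.4), the *profile* $\kappa(t)=\sigma_{f_*}((t,0),0)$ is positive.

**PROPOSITION 4.1.** *Let $f_*$ be admissible, with profile $\kappa$ and with $A_{f_*}$ invertible on $L^2(U)$. Let $f_\theta$ be a continuous family of clusters with common compact support. If $I+\kappa^{-1}K_{f_\theta}$ crosses on $L^2_{\rm odd}(\Sigma)$, then for a suitable $c>0$ and all small $\delta$, the family $A_{f_*+cf_\theta^\delta}$ crosses on $L^2_{\rm odd}(U)$.*

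**PROOF.** All estimates are uniform in $\theta$, which we suppress.

*Step 1. $A_{f_*+cf^\delta}=A_{f_*}+K_{f^\delta}+o(1)$ in operator norm.*

Write $(n-1)(R^{n-2}-L^{n-2})=2\mathsf D\,\chi(\mathsf D^2,R+L)$, with $\chi$ a polynomial. Take $c=\chi(0,M)^{-1/2}$, where $M$ is the mass of $\mu_{f_*}$. Put $Y=\delta+|y|$ and $\varrho=Y+|\sin\phi|$. The angular quantities of $f^\delta$ satisfy
$$|\mathsf D^\delta|\le C\delta^{1/2},\qquad|\partial_\phi^j\mathsf g^\delta|\le C\delta^{1/2}Y\varrho^{-2-j}\quad(j=0,1).$$
For $|\sin\phi|\ge c'Y$, this follows by taking the scaled height along the ray as the variable of integration. For $|\sin\phi|<c'Y$ with $c'$ small, either the ray misses the support or $Y\le C\delta$, and the bound is direct. By symmetry, the imbalance of $\mu_{f_*}$ satisfies $|\mathsf D_*|\le C\varrho$.

Let $p'=p[f_*+cf^\delta]-p[f_*]-2\mathsf D^\delta\mathsf g^\delta$. Its point masses are $O(\delta^{1/2})$. In its density, the coefficient of $\mathsf g_*$ is $O(\delta^{1/2})$, and the coefficient of $\mathsf g^\delta$ is $O(\varrho)$ with bounded derivative. So, away from the zeros of $\cos2\phi$,
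$$|p'|\le C\delta^{1/2},\qquad|\partial_\phi p'|\le C\delta^{1/2}(1+Y\varrho^{-2}).$$
By (3.2), $\cos2\vartheta\,\mathcal Hp'$ is $O(\delta^{1/2})$ in $L^2$ and $O(1)$ in $H^1$. It is therefore $o(1)$ in $H^{3/4}$.

Also $\|\mathsf D^\delta\mathsf g^\delta\|_1$ and $\|\mathsf D^\delta\mathsf g^\delta\sin^2\phi\|_{H^1}$ are $O(\delta)$. By (3.2) again, $\sin^2\vartheta\,\mathcal H(\mathsf D^\delta\mathsf g^\delta)$ is $O(\delta)$ in $H^1$. Lemma 2.1 completes the step.

*Step 2. $(A_{f_*}-\kappa)\kappa^{-1}K_{f^\delta}\to0$ in norm.*

By elementary approximation, replace $\kappa^{-1}K_{f^\delta}$ by $B=\alpha(t,y/\delta)\,\mathrm{Op}(c_0(\tau/\delta)1_{\pm\xi_y>0})$, with $\hat\alpha$ and $c_0$ smooth and compactly supported. The frequencies of $B\psi$ satisfy $|\xi_t|\le C(1+\delta|\xi_y|)$. Those with $|\xi_y|\le\epsilon/\delta$ carry norm $O(\epsilon^{1/2})\|\psi\|$, by Cauchy–Schwarz. On the others, $\vartheta$ tends uniformly to $0$ or $\pi$.

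So we may replace $\sigma_{f_*}(x,\vartheta)$ by $\sigma_{f_*}(x,0)$ or $\sigma_{f_*}(x,\pi)$, according to the sign of $\xi_y$. Each of the two corresponding parts of $B\psi$ has norm $O(\Lambda^{-1/2})\|\psi\|$ on $|y|>\Lambda\delta$. So we may also put $y=0$, where both values equal $\kappa(t)$.

Together, the steps give $A_{f_*+cf^\delta}=A_{f_*}(I+\kappa^{-1}K_{f^\delta}+o(1))$. Dilation identifies $I+\kappa^{-1}K_{f^\delta}$ on $L^2(U)$ with the restriction of $I+\kappa^{-1}K_f$ to the invariant subspace $L^2(J\times[-1/\delta,1/\delta])$. Taking $e,e^*$ compactly supported, we conclude by the stability of crossing. □

**PROPOSITION 4.2.** *There is a continuous function $\kappa_0$ on $J$, positive for $t\ne0$ and with $\kappa_0(t)=t^2+O(t^4)$, having the following property. For every $h>0$, put $\kappa_h=1+h^{-2}\kappa_0$. Then $\gamma_n\kappa_h$ is a uniform limit of profiles of admissible $f_*$ with $A_{f_*}$ invertible.*

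**PROOF.** Take a cluster $f$ that is also even in $t$, with $f(0)>0$. Consider $\int D((t,0),\tau)^2\tau^{-2}d\tau$. For $\tau\ne0$, $D$ vanishes only at $t=0$, and there $\partial_tD\ne0$. So a constant multiple of this integral serves as $\kappa_0$.

By (3.4), the profile of $\Lambda f^\delta$ is $\int(\Phi-\Phi(0))\tau^{-2}d\tau$. As $\delta\to0$, the range $|\tau|>1$ contributes $\gamma_n+o(1)$. On $|\tau|<1$ the two atoms balance, and $\Phi-\Phi(0)$ is asymptotic to a positive constant times $\Lambda^2\delta D((t,0),\tau/\delta)^2$. A suitable $\Lambda$ gives the limit $\gamma_n\kappa_h$. Finally add a small multiple of $\omega$, and multiply by a factor near $1$ supplied by Proposition 3.1. □

## 5. A cluster with a negative eigenvalue.

Write $b_y=b_f((0,y),\cdot)$, so that $b_{-y}(-\tau)=\overline{b_y(\tau)}$. For $k>0$ let
$$\mathcal P(y,k)=-k^{-2}\partial_\tau^2+b_y\quad\text{on }L^2(\mathbb R).$$
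Let $b^\sharp$ be (4.1) at $x=0$, with $D$ replaced by $1$.

**PROPOSITION 5.1.** *There are a cluster $f$ and constants $k_0,c_1,c_2,c_3>0$ such that:*

(i) *No $b_y$ takes a value in $(-\infty,-1]$.*

(ii) *The number $-1$ is an eigenvalue of $\mathcal P(y,k)$ exactly when $(y,k)=(0,k_0)$. It is algebraically simple, and continues to a smooth eigenvalue*
$$-1+ic_1y+c_2(k-k_0)^2+O(y^2+|y||k-k_0|+|k-k_0|^3).$$

(iii) *Its eigenfunction $u$ at $(0,k_0)$ satisfies $\int b^\sharp u^2/\int u^2=ic_3$.*

Mass lying entirely on the left gives a potential analytic in a half-plane. Such potentials are known to be transparent [cf. Horsley, Artoni and La Rocca (2015)]. We shall add a little mass on the right, which creates a weakly bound state of the kind studied by Simon (1976). We first need the behavior of Jost solutions at small energy.

**LEMMA 5.1.** *Let $Q$ range over a bounded set of continuous potentials $Q=-q\tau^{-2}+O(|\tau|^{-3})$. Put $\nu=(1/4-q)^{1/2}$, with $\operatorname{Re}\nu\ge0$, and $\alpha=1/2-\nu$. Let $u_\pm\sim e^{\mp\lambda\tau}$, as $\tau\to\pm\infty$, solve $u''=(\lambda^2+Q)u$. For bounded $\tau$, bounded $\lambda>0$ and any $\epsilon>0$,*
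$$u_\pm=O(\lambda^{\operatorname{Re}\alpha-\epsilon}).\tag{5.1}$$
*If $\nu$ lies in a small complex neighborhood of $[1/5,1/2]$ and $|\arg\lambda|$ is small, then*
$$u_\pm=C_\nu\lambda^\alpha\big(v_\pm+O(|\lambda|^{1/6})\big),\qquad C_\nu=2^\nu\Gamma(\nu)/\sqrt{2\pi},\tag{5.2}$$
*where $v_\pm\sim|\tau|^\alpha$ at $\pm\infty$ solves $v''=Qv$. All terms in (5.2) are holomorphic in $(Q,\lambda)$.*

**PROOF.** Only small $\lambda$ matters. At $\tau=1/\lambda$, both $u_+$ and $\tau u_+'$ are $O(1)$. In the variable $\log\tau$, the function $w=\tau^{-1/2}u_+$ solves $w''=(\nu^2+\lambda^2\tau^2+O(1/\tau))w$. The last two terms have bounded integral over $1\le\tau\le1/\lambda$, so Gronwall's inequality gives (5.1).

For (5.2) let $u_0=(2\lambda\tau/\pi)^{1/2}K_\nu(\lambda\tau)$, with $K_\nu$ the modified Bessel function. On $\tau\ge1$, the ratio $w=u_+/u_0$ solves
$$w(\tau)=1+\int_\tau^\infty\Big[u_0(s)^2\int_\tau^su_0^{-2}\Big]\,(Q(s)+qs^{-2})\,w(s)\,ds.$$
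The bracket is $O(s)$. For $s\le|\lambda|^{-1/2}$ we have $u_0(s)=C_\nu(\lambda s)^\alpha(1+O(|\lambda|^{1/6}))$, and larger $s$ contribute $O(|\lambda|^{1/2})$. Comparison with the same Volterra equation at $\lambda=0$ gives (5.2) on $[1,2]$. The differential equation extends it to any bounded interval. □

**PROOF OF PROPOSITION 5.1.** Take $f=f_0+m(f_L+f_R)$ with $m$ small, where:

- $f_0$ is a cluster of mass $1$ in $[-2,-1]\times\{3\le|y|\le4\}$;
- $f_L$ and $f_R$ are clusters in $[-2,-1]\times[-1,1]$ and $[1,2]\times[-1,1]$, each positive somewhere on the horizontal axis.

Write $D=D_0+mD_1$ and $g_+=mg_R$. Choose the mass of $f_L$ so small that $\gamma:=\int\tau D_1g_R\,d\tau>0$ at $y=0$.

Every segment from $\operatorname{supp}f_0$ to $\operatorname{supp}f_R$ meets $t=0$ at a height of modulus at least $1/4$. Hence
$$yD_0g_R\ge0,\qquad D_0=0\text{ on }\operatorname{conv}\operatorname{supp}g_R\ \text{ if }|y|<1/4.\tag{5.3}$$
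The function $\beta(y)=\int D_1g_R\,d\tau$ is the $f_L\otimes f_R$ mass of segments passing below $(0,y)$ minus the mass of those passing above. It is odd and nondecreasing, and $\beta'(0)>0$.

We study $L^2$ solutions of
$$u''=k^2(E+b_y)u,\qquad E\ge m^4\Lambda^{-4},\qquad\Lambda=\log(1/m).\tag{5.4}$$
When $|y|>1$, rescale $\tau$ by $|y|$. This multiplies $g_\pm,b_y,k^2$ and $E$ by $|y|$, and preserves the lower bound on $E$. The rescaled slope densities form a compact family in $C^\infty$, indexed by $y\in[-\infty,\infty]$. They are supported well inside a fixed symmetric interval $I_0$. In Steps 1–3 we consider any sequence of solutions with $m\to0$, and pass to subsequences freely.

*Step 1. $E$ and $k$ are bounded.*

Clearly $E\le\sup|b_y|$. The limit of $D_0$ is nonincreasing. By (4.2), we can enclose its zero set in an interval $[\tau_1,\tau_2]$ on which the limiting potential has positive real part, with $\operatorname{Im}b(\tau_1)>0>\operatorname{Im}b(\tau_2)$.

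The flux $\mathcal J=\operatorname{Im}(u'\bar u)$ vanishes at $\pm\infty$ and satisfies $\mathcal J'=k^2|u|^2\operatorname{Im}b_y$. By (4.2), $\mathcal J(\tau_1)\ge0$ and $\mathcal J(\tau_2)\ge0$. If $k\to\infty$, the Liouville–Green approximation [Olver (1974), Chapter 6] gives either $u'/u\sim k\sqrt{E+b}$ at $\tau_2$, or $u'/u\sim-k\sqrt{E+b}$ at $\tau_1$. Either makes the flux negative, a contradiction.

*Step 2. The eigenvalue equation.*

Put $G=(D(\infty)^2-D^2)/2$ and $N=\int G$. For small $m$, $N$ is bounded away from zero. Since $D'=2(g_+-g_-)$,
$$b_y(\tau)=b^\circ(\tau-i0)+V(\tau),\qquad b^\circ(z)=-\int\frac{G(s)\,ds}{(z-s)^2},\qquad V=4\pi iDg_+.$$
Apply Lemma 5.1 with $Q=k^2b^\circ$, $q=k^2N$ and $\lambda=k\sqrt E$.

The solution $u_+$ extends analytically to the lower half-plane. Infinity is an irregular singular point of rank one, so $u_+(z)\sim e^{-\lambda z}$ throughout $-\pi\le\arg z\le0$ [Olver (1974), Chapter 7, Section 2]. Consequently $u_-'u_+-u_-u_+'=2\lambda$.

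Let $\tilde u_+$ be the Jost solution for the full potential, and let $M=\|V\|_1=O(m)$. On $I_0$ we have $\tilde u_+=u_++O(M\sup_{I_0}|u_+|)$. The eigenvalue condition is that the Wronskian
$$2\lambda+k^2\int Vu_-\tilde u_+\tag{5.5}$$
vanish. By (5.1), this requires $\lambda^{2\operatorname{Re}\nu+2\epsilon}\le Ck^2m$. If $\operatorname{Re}\nu<1/5$, then $k$ is bounded below, so $\lambda\ge cm^2\Lambda^{-2}$ and the inequality fails.

Thus $\nu\in[1/5,1/2]$. Now (5.2) gives $\lambda^{2\nu}\le Ck^2M$, and in particular $\lambda=O(m)$. Let $v=(iz)^\alpha(1+O(1/z))$ be the Frobenius solution of $v''=k^2b^\circ v$ in the lower half-plane. Then $v_\pm=e^{\mp i\pi\alpha/2}v$. Dividing (5.5) by $C_\nu^2\lambda^{2\alpha}$, the condition becomes $\Delta=0$, where
$$\Delta=2C_\nu^{-2}\lambda^{2\nu}+k^2\int Vv^2+O(k^2Mm^{1/6}).\tag{5.6}$$

*Step 3. $k\to0$, and eventually $y=0$.*

We claim that $\operatorname{Re}v^2>0$ on $\mathbb R$ when $m=0$ and $0\le k^2N<1/4$. For $k=0$ we have $v=1$, so let $k>0$. Let $[s_1,s_2]$ be the convex hull of $\operatorname{supp}g_-$.

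The flux of $v$ vanishes outside this interval. Inside, it first increases and then decreases, by (4.2), so it is positive on $(s_1,s_2)$. For $\tau>s_2$ we have $b^\circ\ge-N(\tau-s_2)^{-2}$, and Sturm comparison gives $v_+\ge(\tau-s_2)^\alpha$. As $v_+$ is smooth and $\alpha<1$, also $v_+(s_2)>0$. The left side is similar.

So $v$ has no real zero and $\arg v$ is nondecreasing. By continuity from $k=0$, it runs from $-\pi\alpha/2$ to $\pi\alpha/2$. The claim follows because $\alpha<1/2$.

For small $m$ we therefore have $\operatorname{Re}v^2\ge c>0$ on $I_0$. The imaginary part of (5.6), together with (5.3), gives $M\le Cm^2+o(M)$. Hence $M=O(m^2)$ and $\lambda^{2\nu}\le Ck^2m^2$. Since $\lambda\ge km^2\Lambda^{-2}$, it follows that
$$k\to0,\qquad k\ge c\Lambda^{-2},\qquad\log\lambda\sim-2\Lambda.$$
Now $v=1+O(k^2)$ on $I_0$. By (5.3) and (5.6), $\beta(y)\to0$, so $y\to0$.

For $|y|<1/4$ we have $V=4\pi im^2D_1g_R$. The error in (5.6) is holomorphic in $(Q,V/m^2)$, with a uniform bound on a fixed neighborhood. By Cauchy's estimate, its $y$-derivative is also $O(k^2m^{2+1/6})$. The first term of (5.6) is real. So, near $y=0$,
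$$\partial_y\operatorname{Im}\Delta=4\pi k^2m^2(\beta'(y)+o(1))>0.\tag{5.7}$$
By symmetry $\Delta(-y)=\overline{\Delta(y)}$. Thus $\operatorname{Im}\Delta=0$ forces $y=0$.

*Step 4. The largest $E$.*

Let $y=0$, so that $v(-\tau)=\overline{v(\tau)}$. Since $\operatorname{Im}b^\circ=\pi G'$, the flux of $v$ is $\pi k^2G+O(k^4)$. By (5.3), $G=1/2+O(m)$ on the convex hull of $\operatorname{supp}g_R$. Therefore
$$\int Vv^2=-4\pi^2\gamma k^2m^2\,(1+O(m+|k|^2)).$$
By analyticity this also holds for small complex $k$.

Put $k=\zeta\Lambda^{-1/2}$ and $\sqrt E=\rho\,m^2\Lambda^{-3/2}$. Let $N_0$ be the value of $N$ at $m=y=0$. As $\alpha\sim k^2N_0$,
$$\frac{\Delta}{2k^4m^2}\longrightarrow\rho\,\zeta^{-3}e^{4N_0\zeta^2}-2\pi^2\gamma.$$
The convergence is uniform on complex neighborhoods of compact subsets of $\{\zeta,\rho>0\}$, so derivatives converge too. By Step 3, every solution satisfies
$$\rho=(2\pi^2\gamma+o(1))\,\zeta^3e^{-(4N_0+o(1))\zeta^2}.$$
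So solutions with $\rho$ bounded below stay in such a compact set.

The function $\zeta^3e^{-4N_0\zeta^2}$ has a unique, nondegenerate maximum. Hence, for small $m$, there is a largest value $E_*$ of $E$ in (5.4). It occurs at a single point $(0,k_0)$, as a nondegenerate maximum in $k$, and there $\partial_E\Delta>0$. The eigenvalue $-E_*$ is thus algebraically simple. Its $y$-derivative is $\partial_y\Delta/\partial_E\Delta$, which is positive imaginary by (5.7).

*Step 5. The sign in (iii).*

Normalize $u=e^{i\varphi}\tilde u_+$ by $u(0)>0$. Then $u(-\tau)=\overline{u(\tau)}$. By (5.2), $\varphi=\pi\alpha/2+O(m^{1/6})$, which lies in $(0,\pi/4)$ because $\alpha\asymp1/\Lambda$.

On $I_0$ we have $u=u(0)(1+o(1))$. On the half-line $I_+$ to the right of $I_0$, $\tilde u_+$ is real and $b^\sharp>0$. Hence $\int u^2>0$, and the purely imaginary number
$$\int b^\sharp u^2=u(0)^2(2\pi i+o(1))+2i\sin2\varphi\int_{I_+}b^\sharp\tilde u_+^2$$
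has positive imaginary part.

*Step 6. Property (i).*

Fix $m$, and choose $Y_0$ with $|b_y|<E_*/2$ for $|y|\ge Y_0$, in the original variables. Add to $f$ a small multiple of a cluster that is positive on $\{0\}\times[-Y_0,Y_0]$. By (4.2), $b_y$ then avoids $(-\infty,0]$ for $|y|\le Y_0$.

Consider eigenvalues $-E$ near $-E_*$. They require $|y|\le Y_0$. Step 1 used only (4.2) and the closeness of $D$ and $b$ to those of $f_0$, so it still bounds $k$ from above. Also $k$ is bounded below, because $(E-k^{-2}\partial_\tau^2)^{-1}b_y$ has Hilbert–Schmidt norm $O(k^{1/2})$.

On the remaining compact set, perturbation theory applies. The only such eigenvalue is the continuation of the simple one already found. By symmetry and (5.7), it is real exactly when $y=0$. Its nondegenerate extremum in $k$ persists, as does the sign in Step 5. Denote the new extremal value again by $E_*$. Replacing $f$ by $f/\sqrt{E_*}$ and $k_0$ by $k_0\sqrt{E_*}$ completes the proof. □

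## 6. The crossing and the proof of the theorem.

Fix $f$ from Proposition 5.1. For a second cluster $q$, let $b'_Y$ be (4.1) with $Dg_\pm$ replaced by $D^qg^f_\pm+D^fg^q_\pm$. Here the quantities of $f$ are taken at $(0,0)$, and those of $q$ at $(0,Y)$. Define
$$\Omega(Y)=\frac{\int b'_Yu^2}{\int u^2},\qquad H=-c_2\partial_Y^2+ic_1Y+\Omega(Y).$$
The function $\Omega$ is bounded, and $H$ commutes with $a(Y)\mapsto\overline{a(-Y)}$. This is the symmetry studied by Bender and Boettcher (1998).

**LEMMA 6.1.** *For some cluster $q$, the operator $H$ has an algebraically simple real eigenvalue $\theta_0$.*

**PROOF.** For small $l$, the Dirichlet operator $-c_2\partial_Y^2+ic_1Y$ on $[-l,l]$ has exactly one eigenvalue in the unit disk about $c_2\pi^2/(4l^2)$. Let $\beta_0$ be smooth, odd, nondecreasing, constant for large $|Y|$, and zero exactly on $[-l,l]$. Put $H_B=-c_2\partial_Y^2+i(c_1Y+c_3B\beta_0)$.

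Pairing $(H_B+1)a$ with $a$ and with $a\tanh Y$ gives
$$\|a\|_{H^1}^2+\int(c_1Y+c_3B\beta_0)\tanh Y\,|a|^2\le C\|(H_B+1)a\|^2.$$
By compactness, $(H_B+1)^{-1}$ converges in norm to the Dirichlet resolvent as $B\to\infty$. Fix $B$ so large that $H_B$ has exactly one eigenvalue in the disk, counted with multiplicity.

Take $q=(2\epsilon)^{-1}B\chi(t/\epsilon)\beta_0'(y)$, where $\chi$ is a bump function of integral $1$. As $\epsilon\to0$, (4.3) gives $\|g^q_\pm\|_2=O(\epsilon^{1/2})$. Also $D^q\to B\beta_0(Y)$ boundedly, uniformly in $Y$ and locally uniformly in $\tau$. So $\Omega\to ic_3B\beta_0$ uniformly, by Proposition 5.1(iii). For small $\epsilon$, $H$ has exactly one eigenvalue in the disk, and the symmetry makes it real. □

**PROPOSITION 6.1.** *Let $\ell=h^{2/3}$ and*
$$f_\theta(x)=(1+\theta\ell)^{1/2}f(x)+\ell^{-1}q(x/\ell),$$
*with $\theta$ in a small closed interval centered at $\theta_0$. For small $h$, the family $\mathcal L_\theta=I+\kappa_h^{-1}K_{f_\theta}$ crosses on $L^2_{\rm odd}(\Sigma)$.*

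**PROOF.** Rescale unitarily by $z=t/h$, and extend functions by zero. Put
$$W(z)=(1+z^2)^{-1},\qquad S(y,k)=I+W\,b_y(i\partial_z/k)\quad\text{on }L^2(\mathbb R_z),$$
with $\bar b_y$ in place of $b_y$ for $k<0$. For $k>0$, the operator $W^{-1}S(y,k)$ is unitarily equivalent to $1+\mathcal P(y,k)$. So $S$ is invertible except at $(0,\pm k_0)$. There its kernel is spanned by a real unit vector, which we again call $u$.

Let $\mathrm{Op}_h$ denote left quantization in $(y,k)$, with $k\leftrightarrow-ih\partial_y$, and put $\mathcal S_h=\mathrm{Op}_h(S)$. We have $\kappa_h^{-1}=W+O(h^2)$ and $|t|\kappa_h^{-1}=O(h)$. So Lemma 2.1 gives
$$\mathcal L_\theta=\mathcal S_h+\ell\,\mathcal V_h+O(h),\qquad\mathcal V_h=\ell^{-1}\kappa_h^{-1}(K_{f_\theta}-K_f).\tag{6.1}$$

By (4.3), the symbol of $\mathcal V_h$ has $H^1$ norm at most $CW(z)(1+|t|/\ell)^{3/2}\le C$. As a function of $z$ and $Y=y/\ell$, it converges locally uniformly to $W(z)(\theta b_0+b'_Y)$. Call $\ell^{-1/2}a(Y)u(z)e^{ik_0y/h}$, with $a\in L^2$ fixed, a *packet*. In the Fourier representation of Lemma 2.1, dominated convergence shows that $\mathcal V_h$ acts on a packet, up to $o(1)$, as
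$$W\,(\theta b_0+b'_Y)(i\partial_z/k_0).\tag{6.2}$$

Let $\mathcal X=\{a\in L^2:a(-Y)=\overline{a(Y)}\}$, and let $a_0\in\mathcal X$ be a unit eigenfunction of $H$ for $\theta_0$. The map
$$\mathcal I_ha=(2/\ell)^{1/2}u(z)\operatorname{Im}\big[a(y/\ell)e^{ik_0y/h}\big]$$
sends $\mathcal X$ to real odd functions, and preserves inner products in the limit.

**Claim.** *Let $h\to0$, $\theta_h\to\theta$ and $c_h\to c$. Let $\psi_h$ be real, odd and bounded in $L^2$, with*
$$\ell^{-1}\mathcal L_{\theta_h}\psi_h-c_hW\mathcal I_ha_0\to0.$$
*Then, along a subsequence, $\psi_h-\mathcal I_ha\to0$ for some $a\in\mathcal X$ with $(H-\theta)a=ca_0$.*

The claim implies the proposition, with $e=\mathcal I_ha_0$ and $e^*=\ell We$, both restricted to $\Sigma$. Indeed, $\theta_0$ is simple and isolated. So the system $(H-\theta)a=ca_0$, $\langle a,a_0\rangle=s$ has only the solution $a=sa_0$, $c=s(\theta_0-\theta)$. A failure of (a) along a sequence $h\to0$ contradicts the case $s=0$. This argument also bounds the pairs in (b) uniformly in $h$, when their residual is $o(\ell)$. A failure of (b) then contradicts the case $s=1$.

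We prove the claim in two steps.

*Step 1. Concentration.*

By (6.1), $\mathcal S_h\psi_h\to0$. The map $k\mapsto S(y,k)$ is uniformly continuous in norm; at $k=0$, note that $S-I$ has Hilbert–Schmidt norm $O(|k|^{1/2})$. By elementary approximation, $\mathcal S_h$ therefore commutes up to $o(1)$ with smooth cutoffs in $y$. So does each frozen operator $S(y_0,-ih\partial_y)$.

As $|k|\to\infty$, the commutator of $W$ and $b_y(i\partial_z/k)$ tends to zero. The function $1+W(z)b_y(\tau)$ stays away from zero, by Proposition 5.1(i). Hence $S(y,k)^{-1}$ is bounded for large $|k|$.

It follows that, for $y_0\ne0$, the frozen operator has an inverse bounded independently of $h$. This includes $y_0=\infty$, where it is $I$. Near $y_0$ it differs from $\mathcal S_h$ by an operator of small norm. So $\psi_h\to0$ near each such $y_0$, and hence outside every neighborhood of $y=0$.

Consequently $S(0,-ih\partial_y)\psi_h\to0$. By Plancherel's theorem, the positive-frequency part $\psi_h^+$ concentrates at $k=k_0$, and its component orthogonal to $u$ tends to zero.

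*Step 2. Reduction to $H$.*

Near $(0,k_0)$, let $\lambda(y,k)$ be the small eigenvalue of $W^{-1}S$. Let $u^*(y,k)$ be a smooth adjoint eigenvector, with $\langle u,u^*(0,k_0)\rangle=1$. The functionals $\pi_0=\langle\cdot,u^*\rangle$ and $\pi_1=\langle\cdot,W^{-1}u^*\rangle$ satisfy $\pi_1S=\lambda\pi_0$. By Proposition 5.1(ii),
$$\lambda=(ic_1+\rho_1)y+(c_2+\rho_2)(k-k_0)^2,$$
where $\rho_1,\rho_2$ are smooth and vanish at $(0,k_0)$.

Take a cutoff $\chi(y,k)$ equal to $1$ near that point. If its support is small, we may cut off the $\rho_j$ outside it so that they are uniformly small. Put $w_h=\mathrm{Op}_h(\chi\pi_0)\psi_h$. Step 1 gives $\psi_h^+=u\,w_h+o(1)$.

We use two standard facts about smooth, compactly supported symbols [Zworski (2012)]. Quantization is multiplicative up to $O(h)$, with the same proof for operator-valued symbols. Also $\|\mathrm{Op}_h(\rho)\|\le\sup|\rho|+o(1)$.

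A smooth cutoff in $k$ is an average of translations of size $O(h)$. By Lemma 2.1, it commutes with $\mathcal S_h$ up to $O(h)$. So in $\mathrm{Op}_h(\chi\pi_1)\mathcal S_h$ we may cut $S$ off to a neighborhood of $\operatorname{supp}\chi$, where it is smooth. With $\mathcal Z=-ih\partial_y-k_0$ we obtain
$$\mathrm{Op}_h(\chi\pi_1)\mathcal S_h\psi_h=(ic_1+\mathrm{Op}_h\rho_1)\,yw_h+(c_2+\mathrm{Op}_h\rho_2)\,\mathcal Z^2w_h+O(h).\tag{6.3}$$

Write $w_h=-i(2\ell)^{-1/2}a_h(Y)e^{ik_0y/h}$. Then $y$ acts on $a_h$ as $\ell Y$, and $\mathcal Z^2$ acts as $-\ell\partial_Y^2$. The left side of (6.3) is $O(\ell)$. Integration by parts gives
$$\|a''\|+\|Ya\|\le C\big(\|-c_2a''+ic_1Ya\|+\|a\|\big),$$
and the terms with $\rho_j$ can be absorbed. So $a_h''$ and $Ya_h$ are bounded in $L^2$, and a subsequence of $a_h$ converges strongly to some $a$. Since $\psi_h$ is real and odd, $a\in\mathcal X$ and $\psi_h-\mathcal I_ha\to0$.

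Divide (6.3) by $\ell$ and take weak limits. The terms with $\rho_j$ disappear, because $\rho_j(0,k_0)=0$. By (6.1) and (6.2),
$$-c_2a''+ic_1Ya=ca_0-\big(\theta\langle b_0u,u^*\rangle+\Omega\big)a.$$
Finally, $\partial_k\lambda(0,k_0)=0$ says that $\langle z^2u,u^*\rangle=0$. Since $(1+z^2+b_0)u=0$, we get $\langle b_0u,u^*\rangle=-1$. This proves the claim. □

**PROOF OF THEOREM 1.1.** Fix $h$ and $f_\theta$ from Proposition 6.1. By Proposition 4.2 and the stability of crossing, there is an admissible $f_*$, with $A_{f_*}$ invertible, whose profile $\kappa$ makes $I+\kappa^{-1}K_{\sqrt{\gamma_n}f_\theta}$ cross. Proposition 4.1 then gives a crossing family of densities, admissible for small $\delta$. Proposition 3.2 gives $f^+\ne f^-$.

The measures $\mu_{f^\pm}$ have the same total mass, and the same depth at every ray $(t,y,z)$ with $z>0$. Both depths vanish for $z<0$. For $z=0$, coverage depends only on which atoms were sampled, so the depths agree there too.

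Both measures have compact support in the open hemisphere $t+5z>0$. Normalize them and apply the central projection
$$(t,y,z)\mapsto\frac{(z,y)}{t+5z}.$$
This map takes positive hulls to convex hulls, commutes with the reflection, and sends $a_\pm$ to $(0,\pm1)$. The two images are $P$ and $P'$. □

## 7. Concluding remarks.

**REMARK 7.1.** The atoms are common to $P$ and $P'$, so $P-P'$ has a compactly supported $C^r$ density. The proof nevertheless needs them, for Lemma 3.1 and Proposition 3.1. We do not settle whether two absolutely continuous planar distributions can have the same simplicial depth.

**REMARK 7.2.** The distribution $P$ is not mirror symmetric, although its depth is. Thus mirror symmetry cannot in general be read from simplicial depth, in contrast with the characterizations of antipodal symmetry in Liu and Singh (1992).

**REMARK 7.3.** The pair $P,P'$ depends on $n$. The theorem does not decide whether the whole sequence $\mathrm{CD}_3,\mathrm{CD}_4,\dots$ determines a planar distribution.

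## REFERENCES

BENDER, C. M. and BOETTCHER, S. (1998). Real spectra in non-Hermitian Hamiltonians having PT symmetry. *Phys. Rev. Lett.* **80** 5243–5246.

CALDERÓN, A. P. and ZYGMUND, A. (1955). On a problem of Mihlin. *Trans. Amer. Math. Soc.* **78** 209–224.

HORSLEY, S. A. R., ARTONI, M. and LA ROCCA, G. C. (2015). Spatial Kramers–Kronig relations and the reflection of waves. *Nature Photonics* **9** 436–439.

JEWELL, N. P. and ROMANO, J. P. (1982). Coverage problems and random convex hulls. *J. Appl. Probab.* **19** 546–561.

LAKETA, P. and NAGY, S. (2023). Simplicial depth: Characterization and reconstruction. *Stat. Anal. Data Min.* **16** 358–373.

LIU, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18** 405–414.

LIU, R. Y. and SINGH, K. (1992). Ordering directional data: Concepts of data depth on circles and spheres. *Ann. Statist.* **20** 1468–1484.

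NAGY, S. (2021). Halfspace depth does not characterize probability distributions. *Statist. Papers* **62** 1135–1139.

OLVER, F. W. J. (1974). *Asymptotics and Special Functions*. Academic, New York.

SIMON, B. (1976). The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Ann. Physics* **97** 279–288.

SJÖSTRAND, J. and ZWORSKI, M. (2007). Elementary linear algebra for advanced spectral problems. *Ann. Inst. Fourier* **57** 2095–2141.

STRUYF, A. and ROUSSEEUW, P. J. (1999). Halfspace depth and regression depth characterize the empirical distribution. *J. Multivariate Anal.* **69** 135–153.

ZWORSKI, M. (2012). *Semiclassical Analysis*. Amer. Math. Soc., Providence, RI.
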